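\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\prox}{\operatorname{Prox}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A short convergence proof for relaxed proximal gradient descent
with weakly convex regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Convergence Proof for Relaxed Proximal Gradient Descent}
\institute{}
\maketitle

\begin{abstract}
This note gives a short proof of the convergence theorem of Hurault, Chambolle,
Leclaire and Papadakis for $\alpha$PGD, a relaxed proximal gradient algorithm
used in Plug-and-Play image restoration. The objective is a smooth convex
function plus a weakly convex one. In the proximal subproblem, we keep a
fraction $\alpha$ of the quadratic penalty and linearize the rest. This gives a
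convex function with the same minimizer, whose values at two successive iterates
lie between two successive values of the Lyapunov sequence. The whole theorem
follows in about a page, without subdifferential calculus.
\end{abstract}

\section{Introduction}

Many image restoration methods come down to a problem of the form
\begin{equation}\label{eq:pb}
  \min_{x\in\R^n} F(x):=\lambda f(x)+\phi(x),
\end{equation}
with a weight $\lambda>0$, a convex data term $f$ whose gradient is
$L_f$-Lipschitz, and a regularizer $\phi$ that is $M$-weakly convex for some
$M\ge0$, meaning that $\phi+\frac M2\norm{\cdot}^2$ is convex.

\subsection{Relaxed proximal algorithms}

Let $\prox_{\tau\phi}(u)$ denote the set of minimizers of
$\phi+\frac1{2\tau}\norm{\cdot-u}^2$. It is nonempty when $\phi$ is proper,
lower semicontinuous (lsc) and bounded from below. In Plug-and-Play (PnP)
methods with a proximal denoiser~\cite{HLP22}, this operator is available for
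$\tau=1$ only, so the stepsize condition of Proximal Gradient Descent (PGD)
turns into an upper bound on $\lambda$. To weaken that bound, Hurault,
Chambolle, Leclaire and Papadakis~\cite{HCLP23} use the $\alpha$PGD iteration
\begin{equation}\label{eq:algo}
\left\{
\begin{aligned}
  q_{k+1}&=(1-\alpha)y_k+\alpha x_k,\\
  x_{k+1}&\in\prox_{\tau\phi}\big(x_k-\tau\lambda\nabla f(q_{k+1})\big),\\
  y_{k+1}&=(1-\alpha)y_k+\alpha x_{k+1},
\end{aligned}
\right.
\end{equation}
a constant-parameter form of the accelerated schemes
of~\cite{AT06,Tseng08}. Their main result~\cite[Theorem~2]{HCLP23} is
Theorem~\ref{thm:main} below. It reappears in the journal
version~\cite{HCLP24} and is quoted in the survey~\cite{TMT25}.

\subsection{Existing convergence analysis}

The only proof known to us is the one given by these authors
\cite[Appendix~E]{HCLP23}. It begins with a three-points inequality for weakly
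convex functions, itself derived from a subgradient inequality. The
linearization of $f$ at the new proximal point is split into two terms with
weights of opposite signs, and a second weak convexity inequality eliminates
$\phi(x_{k+1})$. The Lyapunov sequence is then obtained by collecting and
balancing the quadratic remainders. For stationarity, the proof shows that
$\phi(x_k)$ converges along a subsequence to the value at the cluster point,
and uses the closedness of the limiting subdifferential.

Relaxed steps on weakly convex functions are also studied for other algorithms
in~\cite[Section~6]{DD22} and~\cite{TCP26}. The one-step estimate
\cite[Lemma~1(i)]{TCP26}, again based on the three-points inequality, is close
to step~(b) of our proof.

\subsection{Contributions and outline}

We replace this computation by a chain
\[
  E_{k+1}\le G(y_{k+1})\le G(y_k)\le E_k,
\]
where $E_k$ is the Lyapunov sequence and $G$ is an explicit function minimized
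at $x_{k+1}$. Each link uses one hypothesis: $\tau<1/(\alpha\lambda L_f)$ on the
left, $\tau<\alpha/M$ in the middle, and the convexity of $f$ on the right.

The theorem, the sequence $E_k$ and the constant in its decrease are those
of~\cite{HCLP23}. Arguing through a majorant is classical for PGD~\cite{BT09}.
So is the fact that linearizing a term of a convex problem at the solution
preserves that solution, which is used for instance in~\cite{KRR99}. Our
contribution is the choice of $G$ and the resulting proof.

Section~\ref{sec:main} contains the complete proof, which relies on no cited
result. Section~\ref{sec:cons} lists consequences and extensions, including the
refined stepsize bound mentioned in a footnote to~\cite[Theorem~2]{HCLP23}.

\section{Relaxed Proximal Gradient Descent ($\alpha$PGD)}\label{sec:main}

We set down two elementary facts in Section~\ref{sec:ineq} and prove the theorem
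in Section~\ref{sec:thm}. We call $\bar y$ \emph{stationary} if $F(\bar y)$ is
finite and
\[
  \liminf_{z\to\bar y}\frac{F(z)-F(\bar y)}{\norm{z-\bar y}}\ge0 .
\]
This says that $0$ is a Fr\'echet subgradient of $F$ at $\bar y$. In particular,
$0$ then belongs to the limiting subdifferential used in~\cite{HCLP23}.

\subsection{Useful inequalities}\label{sec:ineq}

Let $\ell_k$ be the tangent affine function of $\lambda f$ at $q=q_{k+1}$. We
have
\[
  \lambda f(z)-\ell_k(z)
  =\lambda\int_0^1\langle\nabla f(q+t(z-q))-\nabla f(q),z-q\rangle\,dt .
\]
The integrand lies between $0$ and $tL_f\norm{z-q}^2$, which gives the usual
bounds
\begin{equation}\label{eq:tangent}
  \ell_k(z)\le\lambda f(z)\le\ell_k(z)+\frac{\lambda L_f}{2}\norm{z-q_{k+1}}^2 .
\end{equation}
With this notation, the second line of~\eqref{eq:algo} says that $x_{k+1}$
minimizes
\begin{equation}\label{eq:P}
  P_k(z):=\phi(z)+\ell_k(z)+\frac1{2\tau}\norm{z-x_k}^2 .
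\end{equation}

\begin{lemma}[Moving towards a minimizer]\label{lem:segment}
Let $H$ be proper and convex, and let $p$ minimize $H+C\norm{\cdot-p}^2$ for
some $C\in\R$. Then $H((1-\alpha)z+\alpha p)\le H(z)$ for all $z\in\R^n$ and
$\alpha\in(0,1]$.
\end{lemma}

\begin{proof}
The value $H(p)$ is finite. For $t\in(0,1)$, comparing $p$ with $p+t(z-p)$ and
using convexity gives
$H(p)\le(1-t)H(p)+tH(z)+Ct^2\norm{z-p}^2$, that is,
$H(p)\le H(z)+Ct\norm{z-p}^2$. Letting $t\to0$ yields $H(p)\le H(z)$, and the
claim follows by convexity.\qed
\end{proof}

\subsection{Convergence with a weakly convex function}\label{sec:thm}

We start from any $x_0$ and any $y_0$ with $\phi(y_0)<+\infty$. This finiteness
is implicit in~\cite{HCLP23}, and Proposition~\ref{prop:init} covers the other
starting points. A fraction with zero denominator is read as $+\infty$.

\begin{theorem}[Convergence of $\alpha$PGD~\cite{HCLP23}]\label{thm:main}
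Let $f$ be convex and differentiable with $L_f$-Lipschitz gradient, let $\phi$
be proper, lsc and $M$-weakly convex, and let both be bounded from below. If
$\alpha\in(0,1)$ and
$0<\tau<\min\big(\frac1{\alpha\lambda L_f},\frac\alpha M\big)$, then the
iterates~\eqref{eq:algo} have the following properties.
\begin{itemize}
\item[(i)] The sequence
$F(y_k)+\frac{\alpha}{2\tau}\big(1-\frac1\alpha\big)^2\norm{y_k-y_{k-1}}^2$ is
non-increasing and converges.
\item[(ii)] $\norm{y_{k+1}-y_k}\to0$ and
$\min_{k\le K}\norm{y_{k+1}-y_k}=\mathcal O(1/\sqrt K)$.
\item[(iii)] Every cluster point of $(y_k)$ is a stationary point of $F$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $k$ and write $x,y,x^+,y^+$ for $x_k,y_k,x_{k+1},y_{k+1}$.
By~\eqref{eq:algo},
\begin{equation}\label{eq:geom}
\begin{gathered}
  y^+-y=\alpha(x^+-y),\qquad y^+-q_{k+1}=\alpha(x^+-x),\\
  (1-\alpha)(y^+-y)=\alpha(x^+-y^+).
\end{gathered}
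\end{equation}
The last identity shows that the sequence in (i) is, for $k\ge1$,
\[
  E_k:=F(y_k)+\frac{\alpha}{2\tau}\norm{y_k-x_k}^2 .
\]
In $P_k$, keep a fraction $\alpha$ of the quadratic term and linearize the rest
at $x^+$. Up to a constant, this gives
\begin{equation}\label{eq:G}
  G(z):=\phi(z)+\ell_k(z)+\frac{\alpha}{2\tau}\norm{z-x}^2
        +\frac{1-\alpha}{\tau}\langle x^+-x,z-y\rangle .
\end{equation}
Set $\sigma:=\frac\alpha\tau-M>0$ and $c:=\frac{2-\alpha}{2\alpha}\sigma>0$. We
check the three links of the chain.

\smallskip\noindent
(a) Since $\ell_k\le\lambda f$, we have $G(y)\le E_k$.

\smallskip\noindent
(b) The function $H:=G-\frac\sigma2\norm{\cdot-x^+}^2$ is convex, because it is
$\phi+\frac M2\norm{\cdot}^2$ plus an affine function. Moreover, $x^+$ minimizes
$P_k=H+\frac12(\frac1\tau-M)\norm{\cdot-x^+}^2+\text{const}$.
Lemma~\ref{lem:segment} gives $H(y^+)\le H(y)$, that is,
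\[
  G(y)-G(y^+)\ge\frac\sigma2\Big(\norm{y-x^+}^2-\norm{y^+-x^+}^2\Big)
  =c\norm{y^+-y}^2 .
\]
In particular, $\phi(y^+)$ is finite whenever $\phi(y)$ is.

\smallskip\noindent
(c) By~\eqref{eq:geom} and the upper bound in~\eqref{eq:tangent},
\begin{align*}
  G(y^+)&=\phi(y^+)+\ell_k(y^+)+\frac{\alpha}{2\tau}
      \Big(\norm{y^+-x}^2+2\langle x^+-x,x^+-y^+\rangle\Big)\\
  &=\phi(y^+)+\ell_k(y^+)+\frac{\alpha}{2\tau}
      \Big(\norm{x^+-x}^2+\norm{x^+-y^+}^2\Big)\\
  &\ge E_{k+1}+\frac{\alpha}{2\tau}(1-\alpha\tau\lambda L_f)\norm{x^+-x}^2
   \;\ge\;E_{k+1}.
\end{align*}

\noindent\emph{(i) and (ii).} Together, (a), (b) and (c) give
\begin{equation}\label{eq:descent}
  E_{k+1}+c\norm{y_{k+1}-y_k}^2\le E_k .
\end{equation}
As $E_k\ge\inf F>-\infty$, this proves (i). Summing gives
$\sum_k\norm{y_{k+1}-y_k}^2\le(E_0-\inf F)/c$, which proves (ii).

\smallskip\noindent\emph{(iii).} Let $y_k\to\bar y$ along a subsequence. By (ii)
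and~\eqref{eq:geom}, the points $x_k$, $x_{k+1}$ and $q_{k+1}$ tend to $\bar y$
along the same subsequence, so $\ell_k(x_{k+1})\to\lambda f(\bar y)$. For
every~$z$,
\[
  \phi(x_{k+1})+\ell_k(x_{k+1})\le P_k(x_{k+1})\le P_k(z)
  \le F(z)+\frac1{2\tau}\norm{z-x_k}^2 .
\]
Since $\phi$ is lsc, we obtain
$F(\bar y)\le F(z)+\frac1{2\tau}\norm{z-\bar y}^2$ for every $z$. Hence $\bar y$
is stationary.\qed
\end{proof}

The proof explains the condition $\tau<\alpha/M$: the fraction $\alpha$ of the
quadratic term kept in $G$ has to outweigh the nonconvexity of $\phi$.

\section{Consequences and Extensions}\label{sec:cons}

We first recall what the theorem gives for PnP, and then loosen its assumptions
on the stepsize and on the starting point. None of this is used in
Section~\ref{sec:main}.

\subsection{Prox-PnP-$\alpha$PGD algorithm}

Taking $\tau=1$ gives the form in which the theorem is applied
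in~\cite[Corollary~2]{HCLP23}.

\begin{corollary}[Convergence with a proximal denoiser]
Let $f$ and $\phi$ be as in Theorem~\ref{thm:main}, and let $D=\prox_\phi$. If
$M<\alpha<\min\big(1,\frac1{\lambda L_f}\big)$, then the scheme~\eqref{eq:algo}
with $x_{k+1}=D(x_k-\lambda\nabla f(q_{k+1}))$ satisfies (i)--(iii) with
$\tau=1$.
\end{corollary}

\subsection{Larger stepsizes and arbitrary initialization}

Step (c) discards a multiple of $\norm{x^+-x}^2$. Keeping it, whatever its sign,
enlarges the range of stepsizes.

\begin{proposition}[Larger stepsizes, proof in Appendix~\ref{app:step}]
\label{prop:step}
Let $f$, $\phi$ and $y_0$ be as in Theorem~\ref{thm:main}, let $\alpha\in(0,1]$,
and assume
\begin{equation}\label{eq:large}
  0<\tau<\min\left(\frac{2\alpha}{\alpha^3\lambda L_f+(2-\alpha)M},\;
                   \frac{2}{\alpha(2-\alpha)\lambda L_f+M}\right).
\end{equation}
Then $E_k+\kappa\norm{y_k-y_{k-1}}^2$ is non-increasing and convergent for some
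$\kappa\ge0$, and properties (ii) and (iii) hold.
\end{proposition}

When $\alpha\tau\lambda L_f<1$, the first bound in~\eqref{eq:large} implies the
second, and we recover the refinement of~\cite[Appendix~E]{HCLP23}. For
$\alpha=1$, condition~\eqref{eq:large} is the bound $\tau<2/(\lambda L_f+M)$
obtained separately for PGD in~\cite[Theorem~1]{HCLP23}.

\begin{proposition}[Arbitrary initialization, proof in Appendix~\ref{app:init}]
\label{prop:init}
In Theorem~\ref{thm:main}, properties (ii) and (iii) remain true when
$\phi(y_0)=+\infty$. So does (i), unless $F(y_k)=+\infty$ for all $k$.
\end{proposition}

The exception does occur, for instance when $\phi$ is the indicator function of
$\{0\}$ and $y_0\ne0$.

\section{Conclusion}

An iteration of $\alpha$PGD moves $y_k$ part of the way to the minimizer of the
strongly convex function~\eqref{eq:G}. This accounts for the decrease of the
Lyapunov sequence, and stationarity follows by passing to the limit in the
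definition of the proximal step. Like the original theorem, our statements
concern cluster points and do not assert that the whole sequence $(y_k)$
converges.

\appendix

\section{Proof of Proposition~\ref{prop:step} (Larger stepsizes)}
\label{app:step}

\begin{proof}
Put $\beta=1-\alpha$, $d_k=y_k-y_{k-1}$ and
$b=\frac{1-\alpha\tau\lambda L_f}{2\alpha\tau}$. Apart from the very last
inequality in (c), steps (a)--(c) hold for all $\tau>0$ and $\alpha\in(0,1]$,
whatever the signs of $b$ and $c$. For $k\ge1$ we have
$\alpha(x_{k+1}-x_k)=d_{k+1}-\beta d_k$, so these steps give
\[
  E_{k+1}+c\norm{d_{k+1}}^2+b\norm{d_{k+1}-\beta d_k}^2\le E_k .
\]
Expand the last square and use
$2|\langle d_{k+1},d_k\rangle|\le\norm{d_{k+1}}^2+\norm{d_k}^2$. With
$\kappa=|b|\beta-b\beta^2\ge0$, we obtain
\[
  E_{k+1}+\kappa\norm{d_{k+1}}^2+c'\norm{d_{k+1}}^2\le E_k+\kappa\norm{d_k}^2,
\]
where
$c'=c+b(1+\beta^2)-2|b|\beta=\min\big(c+b\alpha^2,\;c+b(2-\alpha)^2\big)$. Since
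\begin{align*}
  2\alpha\tau\,(c+b\alpha^2)
    &=2\alpha-\tau\big(\alpha^3\lambda L_f+(2-\alpha)M\big),\\
  2\alpha\tau\,\big(c+b(2-\alpha)^2\big)
    &=(2-\alpha)\big[2-\tau\big(\alpha(2-\alpha)\lambda L_f+M\big)\big],
\end{align*}
condition~\eqref{eq:large} is equivalent to $c'>0$. For $b>0$, the minimum
defining $c'$ is its first term, so only the first bound in~\eqref{eq:large} is
needed. We conclude exactly as after~\eqref{eq:descent}.\qed
\end{proof}

\section{Proof of Proposition~\ref{prop:init} (Arbitrary initialization)}
\label{app:init}

\begin{proof}
If some $F(y_k)$ is finite, Theorem~\ref{thm:main} applies from the first such
index on, which settles (i). For (ii) and (iii), choose $\tilde y_0$ with
$\phi(\tilde y_0)<+\infty$, keep the sequence $(x_k)$, and set
\[
  \tilde q_{k+1}=(1-\alpha)\tilde y_k+\alpha x_k,\qquad
  \tilde y_{k+1}=(1-\alpha)\tilde y_k+\alpha x_{k+1}.
\]
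Both $\tilde y_k-y_k$ and
$\varepsilon_k:=\lambda\nabla f(q_{k+1})-\lambda\nabla f(\tilde q_{k+1})$ are
$\mathcal O((1-\alpha)^k)$. The passage from $(x_k,\tilde y_k)$ to
$(x_{k+1},\tilde y_{k+1})$ is an exact step of~\eqref{eq:algo} for the
$M$-weakly convex regularizer $\phi+\langle\varepsilon_k,\cdot\rangle$. The
proof of~\eqref{eq:descent} uses no lower bound on the regularizer, so it
applies to this step. With
$\tilde E_k=F(\tilde y_k)+\frac\alpha{2\tau}\norm{\tilde y_k-x_k}^2$, it gives
\begin{align*}
  \tilde E_{k+1}+c\norm{\tilde y_{k+1}-\tilde y_k}^2
  &\le\tilde E_k-\langle\varepsilon_k,\tilde y_{k+1}-\tilde y_k\rangle\\
  &\le\tilde E_k+\frac c2\norm{\tilde y_{k+1}-\tilde y_k}^2
     +\frac1{2c}\norm{\varepsilon_k}^2 .
\end{align*}
Since $\tilde E_k\ge\inf F$, summing shows that
$\sum_k\norm{\tilde y_{k+1}-\tilde y_k}^2$ is finite, and hence so is
$\sum_k\norm{y_{k+1}-y_k}^2$. This proves (ii). The proof of (iii) is
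unchanged.\qed
\end{proof}

\end{document}
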